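# On the Value of the Wasserstein Radius in the Robust Mean Semi-Absolute Deviation Portfolio Model: A Sharp Lower Bound for Gaussian Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much a well-chosen Wasserstein radius can improve the out-of-sample risk of the distributionally robust mean-lower semi-absolute deviation (DR-MLSAD) model over sample average approximation (SAA). We consider Gaussian returns, long-only portfolios, the $\ell_\infty$ transport cost, and a target return that depends on the data only through the sample mean. The exact robust objective is the larger of two branches, of which the reformulation of Zhou and Liu keeps one. In the one-branch model, no radius makes $N$ observations better than SAA with $\lambda N$ observations, for any fixed $\lambda>1$. In the exact model, the same holds for $\lambda>1.272\ldots$. The bound holds with high probability, for any number $m$ of assets and any positive definite covariance, simultaneously for all radii at which the model does not degenerate. Its error term is negligible when the relative excess risk of SAA is much larger than $(\log N)/N$. Both constants are sharp. For independent assets of equal variance, no return constraint and $\log N\ll m\ll N$, we also find a phase transition in the exact model. The same radius lowers the excess risk of SAA by $21.4\%$ if $m\gg\sqrt N$ and raises it by $14.7\%$ if $m\ll\sqrt N$.

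## 1 Introduction

Absolute deviation entered portfolio selection with Konno and Yamazaki [1], and its downside version is due to Speranza [2]. For $m$ assets with random return $\xi$, the mean-lower semi-absolute deviation (MLSAD) model minimizes

$$R(x)=\mathbb E\big(\mathbb E(\xi^\top x)-\xi^\top x\big)_+ \tag{1}$$

over the simplex $\mathcal X=\{x\ge0:e^\top x=1\}$, subject to a target return. Sample average approximation (SAA) replaces the law of $\xi$ by the empirical law of $N$ observations. Wasserstein distributionally robust optimization (DRO) takes the worst case over a ball of radius $\epsilon$ around that law [3].

The radius is commonly tuned by cross-validation or by robust Wasserstein profile inference [4]. Zhou and Liu [5] compare the two rules for the DR-MLSAD model and report gains over SAA on market data. This raises the question of how much any rule could gain. Their model is special because the $\ell_\infty$ transport cost has dual norm $\|x\|_1=1$ on the simplex. The radius therefore produces no norm penalty, and acts only by changing the loss.

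Lam [6] proved that DRO cannot asymptotically improve on SAA, in the sense of second-order stochastic dominance. His theorem assumes fixed dimension, smoothness, a non-degeneracy condition and a vanishing radius. Zhou and Yuan [7] compare the asymptotic covariances of portfolio weights obtained from different spectral risk measures, and select the most efficient one from the data. When the dimension is proportional to the sample size, exact error formulas are known for regression M-estimators [8, 9]. Aolaritei, Shafiee and Dörfler [10] derive such formulas to tune the Wasserstein radius in regression with isotropic Gaussian features. Caccioli, Kondor and Papp [11] map the estimation error of expected shortfall portfolios by the non-rigorous replica method.

In this paper we bound the gain from all radii at once, in finite samples, with no condition on the dimension or on the spectrum of the covariance. We know of no earlier bound of this kind. Our contributions, all for Gaussian returns (Assumption 1), are the following.

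1. We prove that choosing the radius is worth at most a factor $\lambda_2=1.272\ldots$ in sample size, up to an explicit error term (Theorem 2). This holds even for an oracle who knows the true law, as long as the model does not degenerate. For the one-branch problem solved in [5], the factor is $\lambda_1=1$.

2. We show that, for $m=o(N)$ and any covariance, an explicit radius attains the factor $\lambda_2$ down to relative excess risks of order $N^{-1/2}$ (Theorem 3). This radius is about $1.534$ times the optimal value of SAA, so it does not vanish relative to the risk.

3. For independent assets of equal variance, no return constraint and $\log N\ll m\ll N$, we find the limit law of the excess risk (Theorem 4). It changes at $m\asymp\sqrt N$ and shows that $\lambda_1$ and $\lambda_2$ are sharp.

The numerical constants are classical. They come from the optimal grouping of a normal variable [12, 13], and the threshold of about $0.61$ standard deviations is known to optimize the $\epsilon$-insensitive loss under Gaussian noise [14]. Our proof uses Gordon's inequality [15], as in [9], a localized Gaussian width in the spirit of Chatterjee [16], and the Maurey–Pisier rotation argument [17].

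Section 2 sets up the models. Section 3 states the lower bound, Section 4 treats its sharpness, and Section 5 concludes. The main proofs are in the appendices.

**Notation and preliminaries.** The norm $\|\cdot\|$ is Euclidean or that of $L^2(0,1)$. The vector of ones is $e$, and $P=I-ee^\top/n$ on $\mathbb R^n$. A vector $y$ is *centered* if $Py=y$. Its nondecreasing rearrangement is $y^\uparrow$, and its empirical quantile function is $Q_y$. The number $\langle y^\uparrow,y'^\uparrow\rangle=n\langle Q_y,Q_{y'}\rangle$ is the largest inner product of $y'$ with a permutation of $y$. It is nonnegative if $y$ is centered.

The variable $Z$ is standard normal, with density $\varphi$, distribution function $\Phi$, tail $\bar\Phi$ and quantile function $Q$. Its hazard rate $H=\varphi/\bar\Phi$ satisfies $H(x)>x$ and $H'(x)=1-\operatorname{Var}(Z\mid Z>x)<1$. We use four known facts.

**(F1)** If $f$ is $1$-Lipschitz and $g$ is a standard Gaussian vector, then $\mathbb E\exp(s(f(g)-\mathbb Ef(g)))\le\exp(s^2/2)$ for all real $s$.

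**(F2)** (Gordon [15].) Let $X_{ij},Y_{ij}$ be finite Gaussian arrays with the same means. Suppose $\operatorname{Cov}(X_{ij},X_{kl})\ge\operatorname{Cov}(Y_{ij},Y_{kl})$, with equality when $i=k$. Then $\min_i\max_jX_{ij}$ stochastically dominates $\min_i\max_jY_{ij}$. By finite approximation, this extends to continuous processes on compact index sets.

**(F3)** ([18].) The projection of a standard Gaussian vector onto the cone of nondecreasing vectors in $\mathbb R^n$ has mean squared norm $\sum_{i\le n}1/i$.

**(F4)** ([13, 19].) The quantization error $D_k=\min_{y\in\mathbb R^k}\mathbb E\min_j(Z-y_j)^2$ is attained by a unique set of levels, and $D_2=1-2/\pi$. For $k=3$ the levels are $0,\pm2t_*$, where

$$H(t_*)=2t_*,\qquad t_*=0.6120\ldots,\qquad 1-D_3=\frac{2\varphi(t_*)^2}{\bar\Phi(t_*)}=0.8098\ldots.$$

## 2 DRO formulation and out-of-sample risk

Let $\hat\xi_1,\dots,\hat\xi_N$ have sample mean $\hat\mu$, and let $A$ have rows $(\hat\mu-\hat\xi_i)^\top$. Let $\mathcal U_\epsilon$ be the $1$-Wasserstein ball on $(\mathbb R^m,\|\cdot\|_\infty)$ of radius $\epsilon$ around the empirical law. With the choice $\rho=\bar\rho-\epsilon$ made in [5] for the lowest acceptable return, the DR-MLSAD model is

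$$\min_{x\in\mathcal X}\ \sup_{\mathbb P\in\mathcal U_\epsilon}\mathbb E_{\mathbb P}\big(\mathbb E_{\mathbb P}(\xi^\top x)-\xi^\top x\big)_+\quad\text{s.t.}\quad\inf_{\mathbb P\in\mathcal U_\epsilon}\mathbb E_{\mathbb P}(\xi^\top x)\ge\bar\rho-\epsilon. \tag{2}$$

Put $\mathcal C=\{x\in\mathcal X:\hat\mu^\top x\ge\bar\rho\}$ and

$$F_1^\epsilon(y)=\epsilon+\frac1N\sum_{i=1}^N(y_i-\epsilon)_+,\qquad F_2^\epsilon(y)=\max\{F_1^\epsilon(y),F_1^\epsilon(-y)\}.$$

For $q\in\{1,2\}$ we study

$$\min_{x\in\mathcal C}F_q^\epsilon(Ax). \tag{P$_q$}$$

Both problems reduce to SAA at $\epsilon=0$. The following reformulation is due to Chen et al. [20] for the absolute deviation, which is twice the semi-deviation.

**Proposition 1.** *Problem (2) coincides with $(\mathrm P_2)$.*

*Proof.* Fix $x\in\mathcal X$ and a coupling $(\hat\xi,\xi)$ of the empirical law with $\mathbb P$, of cost at most $\epsilon$. Put $Y=(\hat\mu-\hat\xi)^\top x$ and $D=(\hat\xi-\xi)^\top x$. Then $\mathbb E|D|\le\epsilon$, and every such $D$ is realized by $\xi=\hat\xi-De$. Hence the feasible set is $\mathcal C$. The objective is the supremum of $\mathbb E[(Y+D-\mathbb ED)1_E]$ over such $D$ and events $E$. Since $\mathbb EY=0$, this expectation is at most

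$$\mathbb E[Y1_E]+\epsilon\max\{\Pr(E^c),\Pr(E)\}=\epsilon+\max\{\mathbb E[(Y-\epsilon)1_E],\ \mathbb E[(-Y-\epsilon)1_{E^c}]\}\le F_2^\epsilon(Ax).$$

Conversely, take an event $E_\delta$ of probability $\delta$, and put $D=(\epsilon/\delta)1_{E_\delta}$ and $E=\{Y>\epsilon\}\cup E_\delta$. Letting $\delta\to0$ gives $F_1^\epsilon(Ax)$. The positive and negative parts of a centered variable have equal means, so the same argument gives $F_1^\epsilon(-Ax)$. ∎

The reformulation in [5, Theorem 1] is $(\mathrm P_1)$. It omits the branch in which the adversary raises the mean. For example, $Ax=(1,1,-2)^\top$ and $\epsilon=1$ give $F_1^\epsilon=1$ and $F_2^\epsilon=4/3$. We call $(\mathrm P_1)$ the *one-branch model* and $(\mathrm P_2)$ the *exact model*.

**Assumption 1.** The observations are independent with law $\mathcal N(\mu,\Sigma)$, where $\Sigma\succ0$. The target $\bar\rho\le\max_j\hat\mu_j$ is a measurable function of $\hat\mu$.

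This allows a fixed target, capped to ensure feasibility, and it allows $\mathcal C=\mathcal X$. Under Assumption 1, $R(x)=(x^\top\Sigma x/2\pi)^{1/2}$. We define the smallest standard deviation and the *relative excess risk* by

$$\sigma_*=\min_{x\in\mathcal C}(x^\top\Sigma x)^{1/2},\qquad\mathcal E(x)=\frac{R(x)}{\min_{\mathcal C}R}-1.$$

Our benchmark $\tilde x_\lambda$ is any SAA solution over the same set $\mathcal C$, computed from $\lceil\lambda N\rceil$ fresh observations centered at their own mean.

**Definition 1.** A radius $\epsilon\ge0$ is *informative* for $(\mathrm P_q)$ if the optimal value exceeds $\epsilon$.

The informative radii form an interval $[0,\epsilon_c)$. For $\epsilon\ge\epsilon_c$ the model degenerates, in that it gives its solutions the same value as a riskless portfolio. For large $\epsilon$ every feasible portfolio is a solution, including the true optimum, so a lower bound for all solutions must exclude such radii.

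## 3 A lower bound for all choices of the radius $\epsilon$

Define

$$\lambda_q=\frac\pi2(1-D_{q+1}),\qquad\text{so that}\qquad\lambda_1=1,\quad\lambda_2=1.272\ldots.$$

**Theorem 2.** *Let $q\in\{1,2\}$ and $\lambda>\lambda_q$. There is a constant $C$, depending only on $\lambda$, such that the following holds under Assumption 1 for all $N\ge2$, $m$, $\mu$ and $\Sigma$. With probability at least $1-C/N$, for every informative radius, every solution $\hat x$ of $(\mathrm P_q)$ and every choice of $\tilde x_\lambda$,*

$$\mathcal E(\hat x)\ \ge\ \mathcal E(\tilde x_\lambda)-C\sqrt{\frac{\log N}{N}\,\mathcal E(\tilde x_\lambda)\big(2+\mathcal E(\tilde x_\lambda)\big)}. \tag{3}$$

*Proof.* See Appendix A. ∎

The right side of (3) is $(1-o(1))\mathcal E(\tilde x_\lambda)$ whenever $\mathcal E(\tilde x_\lambda)\gg(\log N)/N$. One event covers all informative radii, so the theorem applies to cross-validation, to profile inference and to an oracle.

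If $\epsilon_c>0$, then for each $\epsilon\ge\epsilon_c$ at least one solution also satisfies (3). Indeed, any limit of solutions as $\epsilon\uparrow\epsilon_c$ is optimal for all such radii.

The idea of the proof is that the risk of a solution is governed by one number: the correlation between its sorted Lagrange multiplier and the normal quantiles. Up to ties, the multiplier takes two values for SAA and for the one-branch model, and three for the exact model. This is why $D_2$ and $D_3$ appear. In high dimension a positive fraction of the observations can be tied, and Lemma 1 shows that this does not increase the gain.

## 4 Sharpness and the role of the number of assets

In this section $N\to\infty$, and $m,\mu,\Sigma,\bar\rho$ may depend on $N$. The statements hold for any choice of solutions.

**Theorem 3.** *Suppose that Assumption 1 holds and $m=o(N)$. Let $\hat x$ solve $(\mathrm P_2)$ with*

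$$\epsilon=\sqrt{2\pi}\,t_*\min_{x\in\mathcal C}F_1^0(Ax). \tag{4}$$

*Let $0<\lambda<\lambda_2$, $\eta>0$ and $M_N\to\infty$. Then, with probability tending to one, $\epsilon$ is informative and*

$$\mathcal E(\hat x)\le\max\big\{(1+\eta)\mathcal E(\tilde x_\lambda),\ M_N/\sqrt N\big\}.$$

*Proof.* See Appendix B. ∎

The next example explains the term of order $N^{-1/2}$. For $t>0$, put

$$p=\bar\Phi(t),\qquad\operatorname{soft}_t(x)=(x-t)_+-(-x-t)_+,\qquad k_t=\frac{\varphi(t)\,\big(\mathbb E(\operatorname{soft}_t(Z)-2pZ)^2\big)^{1/2}}{p(1-2p)}>0.$$

**Theorem 4.** *Suppose that Assumption 1 holds with $\Sigma=I_m$ and $\mathcal C=\mathcal X$, and that $m/\log N\to\infty$ and $m/N\to0$.*

*(a) If $\epsilon/\sigma_*\to0$ in probability, then $(2N/m)\mathcal E(\hat x)\to\pi/2$ in probability for both models. This includes SAA.*

*(b) For $(\mathrm P_1)$ with $\epsilon=t\sigma_*$ and fixed $t>0$, we have $(2N/m)\mathcal E(\hat x)\to p(1-p)/\varphi(t)^2>\pi/2$ in probability.*

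*(c) For $(\mathrm P_2)$ with $\epsilon=t\sigma_*$, fixed $t>0$ and $m/\sqrt N\to\kappa\in[0,\infty]$,*

$$\frac{2N}{m}\mathcal E(\hat x)\ \xrightarrow{D}\ \frac{p}{2\varphi(t)^2}\left[1+(1-2p)\min\Big\{1,\frac{k_t^2Z^2}{\kappa^2}\Big\}\right].$$

*The minimum is read as $1$ for $\kappa=0$ and as $0$ for $\kappa=\infty$.*

*Proof.* See Appendix B. ∎

**Table 1.** Limiting excess risk in Theorem 4, relative to SAA with the same $N$.

| Radius | One-branch model | Exact model, $m\ll\sqrt N$ | Exact model, $m\gg\sqrt N$ |
|---|---|---|---|
| $o(\sigma_*)$ | $1$ | $1$ | $1$ |
| $t_*\sigma_*$ | $1.147\ldots$ | $1.147\ldots$ | $1/\lambda_2=0.786\ldots$ |

Here $\sigma_*=m^{-1/2}$, so radii of order $N^{-1/2}$, the usual scale of profile inference, belong to the first row.

Theorem 4 shows that **neither constant in Theorem 2 can be lowered**. For $q=1$ take $\epsilon=0$, and for $q=2$ take $\epsilon=t_*\sigma_*$ and $m\gg\sqrt N$. In both cases $\mathcal E(\hat x)/\mathcal E(\tilde x_\lambda)\to\lambda/\lambda_q$ and $\mathcal E(\tilde x_\lambda)\gg(\log N)/N$. Thus (3) fails with probability tending to one if $\lambda<\lambda_q$.

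The transition has a simple explanation. In units of $\sigma_*$, sample skewness separates the two branches by order $N^{-1/2}$, whereas optimizing the portfolio moves them by order $m/N$. For $m\ll\sqrt N$ one branch is active and only one tail of the sample is used. For $m\gg\sqrt N$ the optimizer equalizes the branches and uses both tails.

## 5 Conclusion

For Gaussian returns, we have determined the largest gain in sample size that an informative radius can give in the DR-MLSAD model, up to the error term in (3). There is no gain in the one-branch model. In the exact model the largest gain is about $27.2\%$, and it is attained when $\sqrt N\ll m\ll N$ in the example above.

The lower bound says nothing about excess risks of order $(\log N)/N$ or smaller. It also does not cover other transport norms, non-Gaussian returns, or targets computed from the centered data, as in the market experiments of [5].

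## Appendix A. Proof of Theorem 2

### A.1 A comparison that is uniform over multipliers

We can write $A=PG\Sigma^{1/2}$, where $G$ has independent standard normal entries. Since $A$ is independent of $\hat\mu$, we may take $G$ independent of $\hat\mu$. We condition on $\hat\mu$ and put

$$v=\Sigma^{1/2}x/\sigma_*,\qquad K=\Sigma^{1/2}\mathcal C/\sigma_*,\qquad t=\epsilon/\sigma_*.$$

Then $(\mathrm P_q)$ becomes $\min_{v\in K}F_q^t(PGv)$, and $\mathcal E(x)=\|v\|-1$.

The set $K$ is compact and convex. Its point $v_0$ of least norm has $\|v_0\|=1$. Write $v=\alpha v_0+\beta$ with $\beta\perp v_0$. For $v\in K$ we have $\alpha\ge1$, so $\|\beta\|^2\le\|v\|^2-1$. Let $r_K=\max_K\|v\|$. For $r\ge1$ and a standard Gaussian $g\in\mathbb R^m$, define

$$w_g(r)=\max\{\langle g,\beta\rangle:v\in K,\ \|v\|\le r\},\qquad w(r)=\mathbb Ew_g(r)\le\sqrt{m(r^2-1)}.$$

Both functions are continuous, concave, nondecreasing and bounded, and both vanish at $r=1$. For a sample size $n\ge2$, put

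$$L=\sqrt{5\log n},\qquad d(r)=\max\{\sqrt{r^2-1},\,n^{-1/2}\},\qquad\Delta_n(r)=12L\,d(r),\qquad w^\pm=w\pm\Delta_n.$$

**Proposition 5.** *There are a universal constant $C_0$ and a universal sequence $\delta_n\to0$ with the following property. Let $G$ be an $n\times m$ standard Gaussian matrix, let $z=PGv_0$, and suppose $w(r)\le3r\sqrt n$ for all $r\ge1$. On an event $\Omega_n$ of probability at least $1-C_0/n$, for all centered $u$, all $v\in K$ and all $r\in[1,r_K]$,*

$$\|Q_z-Q\|\le\delta_n, \tag{A.1}$$

$$\big|\langle u^\uparrow,(Gv)^\uparrow-\|v\|z^\uparrow\rangle\big|\le\|u\|\,w^+(\|v\|), \tag{A.2}$$

$$\min_{v'\in K}\langle u,Gv'\rangle\le r\langle u^\uparrow,z^\uparrow\rangle-\|u\|\,w^-(r). \tag{A.3}$$

*Proof.* Put $\zeta=Gv_0$. The quantity $\|Q_z-Q\|$ is an $n^{-1/2}$-Lipschitz function of $\zeta$. Its mean tends to zero, by convergence of empirical laws in the $2$-Wasserstein distance. So (F1) gives (A.1). Let $\zeta'\in\mathbb R^n$, $g\in\mathbb R^m$ and $g_0\in\mathbb R$ be further independent standard Gaussians.

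*Step 1.* We claim that, with probability $1-O(1/n)$,

$$|w_{\pm g}(r)-w(r)|\le3L\,d(r)\quad\text{for all }r\ge1. \tag{A.4}$$

For fixed $r$, (F1) bounds the deviation by $L\,d(r)$ outside probability $4n^{-5/2}$. We apply this on a grid of $O(n^{3/2})$ points. Put $r_1=\sqrt{1+1/n}$.

On $[1,r_1]$, choose $O(n)$ points between which $w$ increases by at most $n^{-1/2}$. Monotonicity then gives (A.4) on this interval.

On $[r_1,\infty)$, the functions $f_g(r)=w_g(r)/(r-1)$, $f=\mathbb Ef_g$ and $k(r)=d(r)/(r-1)\ge1$ are nonincreasing. The sum $f+k$ decreases from $O(n^{3/2})$ to $1$. Cut the half-line into $O(n^{3/2})$ intervals, on each of which $f+k$ decreases by at most $1$. Comparison with the endpoints gives

$$f(r)-1-Lk(r)\le f_{\pm g}(r)\le f(r)+1+L(k(r)+1).$$

On the last interval, the lower bound follows from $f_{\pm g}\ge0$ and $f\le1$. This proves (A.4).

*Step 2.* We claim that, with probability $1-O(1/n)$, for all nondecreasing unit vectors $a$ and all $v\in K$,

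$$\big|\langle a,(\alpha\zeta+\|\beta\|\zeta')^\uparrow-\|v\|\zeta^\uparrow\rangle\big|\le8L\,d(\|v\|). \tag{A.5}$$

Let $\zeta_\vartheta=\zeta\cos\vartheta+\zeta'\sin\vartheta$. Let $\eta_\vartheta$ be its derivative in $\vartheta$, with coordinates listed in the order that sorts $\zeta_\vartheta$. Then $\zeta_\vartheta^\uparrow-\zeta^\uparrow=\int_0^\vartheta\eta_s\,ds$. For fixed $s$ the derivative is independent of $\zeta_s$, so $\eta_s$ is standard Gaussian.

The function $T(\eta)=\max_a|\langle a,\eta\rangle|$ is $1$-Lipschitz, and (F3) gives $\mathbb ET(\eta_s)^2\le2(1+\log n)\le L^2$. By (F1), Jensen's inequality and Markov's inequality,

$$\Pr\Big(\frac1\vartheta\int_0^\vartheta T(\eta_s)\,ds>2L\Big)\le n^{-5/2}.$$

Take a union bound over $\vartheta=2^{-j}\pi/2$ with $0\le j\le\lceil\log_2n\rceil$. It gives $T(\zeta_\vartheta^\uparrow-\zeta^\uparrow)\le4L\max\{\vartheta,n^{-1/2}\}$ for all $\vartheta\in[0,\pi/2]$. Now choose $\sin\vartheta=\|\beta\|/\|v\|$. Both $\|v\|\vartheta$ and $\|v\|n^{-1/2}$ are at most $2d(\|v\|)$, which proves (A.5).

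*Step 3.* Condition on $\zeta$, which is independent of all the vectors $G\beta$. For centered unit vectors $u$, define

$$X(u,v)=\langle u,Gv\rangle+(g_0-L)\|\beta\|,\qquad Y(u,v)=\langle u,\alpha\zeta+\|\beta\|\zeta'\rangle+\langle g,\beta\rangle-L\|\beta\|.$$

These processes have the same means. The covariance of $X$ minus that of $Y$ is

$$(1-\langle u,u'\rangle)(\|\beta\|\|\beta'\|-\langle\beta,\beta'\rangle)\ge0,$$

and it vanishes if $u=u'$ or $v=v'$. When (A.4) and (A.5) hold, so do the following three statements.

1. For every $(u,v)$, some permutation $u'$ of $u$ has $Y(u',v)\ge\|v\|\langle u^\uparrow,z^\uparrow\rangle-w^+(\|v\|)$.
2. For every $(u,v)$, we have $Y(-u,v)\ge-\|v\|\langle u^\uparrow,z^\uparrow\rangle-w^+(\|v\|)$.
3. For every $(u,r)$, some $v\in K$ has $Y(-u,v)\ge-r\langle u^\uparrow,z^\uparrow\rangle+w^-(r)$.

For the third, take $v$ attaining $w_g(r)$ and use $\langle u^\uparrow,z^\uparrow\rangle\ge0$.

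Apply (F2) to each statement, with the right side subtracted and the universally quantified pair as the index $i$. After averaging over $\zeta$, each statement holds for $X$ with probability $1-O(1/n)$. Finally, $X(u,v)\le\langle u,Gv\rangle$ when $g_0\le L$. The first two statements then give (A.2), and the third gives (A.3). ∎

### A.2 Two Gaussian variance inequalities

Define $V:[0,1]\to[0,1]$ by $V(\gamma)=\mathbb E\min\{Z^2,h^2\}$, where $\Pr(|Z|\le h)=\gamma$. It is a continuous increasing bijection. Put

$$\Gamma(\omega)=V^{-1}(\omega^2)/\omega\quad(0<\omega\le1),\qquad\Gamma(0)=\sqrt{2/\pi}.$$

Thus $\Gamma(\omega)$ is the correlation between $Z$ and its symmetric truncation of standard deviation $\omega$.

**Lemma 1.** *(a) The function $\Gamma$ is continuous and nondecreasing, and $\Gamma(\omega)>\omega$ for $\omega<1$. For fixed $\omega$, the map $\lambda\mapsto\sqrt\lambda\,\Gamma(\omega/\sqrt\lambda)$ is strictly increasing on $[1,\infty)$.*

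*(b) Let $q\in\{1,2\}$, let $S$ be a union of at most $q$ bounded intervals, and let $f$ be a primitive of $1_S$. With $\gamma=\Pr(Z\in S)=\operatorname{Cov}(f(Z),Z)$,*

$$\operatorname{Var}f(Z)\ge\lambda_qV(\gamma/\lambda_q).$$

*Proof.* (a) We have $V=\gamma-2h\varphi(h)+2h^2\bar\Phi(h)$ and

$$V'(\gamma)=\frac{2h}{H(h)}=2\int_0^\infty\exp\Big(-s-\frac{s^2}{2h^2}\Big)ds,\qquad V-\frac{\gamma V'}2=\big(\gamma-2h\varphi(h)\big)\Big(1-\frac h{H(h)}\Big)\ge0.$$

The first identity shows that $V$ is strictly convex. Hence $\Gamma(\omega)/\omega=\gamma/V(\gamma)$ decreases strictly to $1$. The second shows that $\Gamma(\omega)^2=\gamma^2/V(\gamma)$ is nondecreasing, and its limit at zero is $2/\pi$. All claims follow.

(b) We may assume $\gamma>0$.

*One interval.* Let $S=[a,b]$, $f(x)=\min\{b,\max\{a,x\}\}$ and $\bar f=\mathbb Ef(Z)$. Move $S$ while keeping $\gamma$ fixed. The derivative of $\frac12\operatorname{Var}f(Z)$ with respect to $\Phi(a)$ is

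$$\frac{b-\bar f}{H(b)}-\frac{\bar f-a}{H(-a)}. \tag{A.6}$$

Suppose that $b>|a|$ and that both fractions equal $\varrho>0$. Adding the numerators and using $H(x)>x$ gives $\varrho<1$. Subtracting them and using $H'<1$ gives

$$a+b-2\bar f=\varrho\,(H(b)-H(-a))<\varrho(a+b),\qquad\text{so}\qquad\bar f>(1-\varrho)\frac{a+b}2.$$

On the other hand, $\mathbb E(f(Z)-\bar f)=0$ reads $\gamma\bar f=(1-\varrho)(\varphi(a)-\varphi(b))$. Hence

$$\bar f=(1-\varrho)\,\mathbb E[Z\mid a<Z<b]<(1-\varrho)\frac{a+b}2,$$

a contradiction. So (A.6) has constant sign on the connected set $\{b>|a|\}$. It tends to $1/2$ for $a=0$ and $b\to\infty$, so it is positive. By symmetry, the variance is smallest at $a=-b$, where it equals $V(\gamma)$.

*Two intervals.* We first prove

$$\frac{\gamma^2}{\operatorname{Var}f(Z)}\le1-D_3+t_*^2\gamma. \tag{A.7}$$

The complement of $S$ consists of intervals $I_0<I_1<I_2$, on each of which $f$ is constant. Put $y_j=\mathbb E[Z\mid Z\in I_j]$. If $I_1$ is null, take any $y_1\in S$. Regressing $Z$ linearly on $f(Z)$ gives

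$$1-\frac{\gamma^2}{\operatorname{Var}f(Z)}\ge\sum_j\mathbb E\big[(Z-y_j)^21_{Z\in I_j}\big].$$

Let $J(y)$ be the expectation of $\min_j(Z-y_j)^2$ after this quantity is capped at $t_*^2$ for $Z\in[y_0,y_2]$. Since $S\subset[y_0,y_2]$, the right side above is at least $J(y)-t_*^2\gamma$. It remains to show $J(y)\ge D_3$.

By symmetry, assume $y_1\le0$. When $y_2-y_1>2t_*$, we have, with $\delta=\min\{t_*,(y_1-y_0)/2\}$,

$$\frac{\partial J}{\partial y_2}=2\bar\Phi(y_2-t_*)\big(y_2-H(y_2-t_*)\big),\qquad\frac{\partial J}{\partial y_1}=-2\int_{-\delta}^{t_*}x\,\varphi(y_1+x)\,dx\le0.$$

The first derivative has the sign of $y_2-2t_*$, because $H(t_*)=2t_*$ and $H'<1$. So if $y_2-y_1>2t_*$, we can move $y_2$ to $2t_*$ and then $y_1$ to $0$ without increasing $J$. If afterwards $y_1-y_0>2t_*$, the mirror image of the first formula lets us raise $y_0$ to $y_1-2t_*\le-2t_*$ without increasing $J$. Now both gaps are at most $2t_*$, so the cap is inactive and $J\ge D_3$. This proves (A.7).

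Put $\gamma'=\gamma/\lambda_2$. The left side of (A.7) is at most $1$. Since $t_*^2<3/8$, it is also at most $\lambda_2(2/\pi+3\gamma'/8)$. It therefore suffices to show

$$\frac{\gamma'^2}{V(\gamma')}\ge\min\Big\{\frac1{\lambda_2},\ \frac2\pi+\frac38\gamma'\Big\}. \tag{A.8}$$

Let $\gamma'=\Pr(|Z|\le h)$, and first suppose $h\le0.53$. Then $\gamma'\ge\sqrt{2/\pi}\,h(1-h^2/6)\ge0.76h$. Concavity gives $\Pr(|Z|\le x)\ge\gamma'x/h$ on $[0,h]$, and so $V(\gamma')\le h^2(1-2\gamma'/3)$. Consequently

$$\frac{\gamma'^2}{V(\gamma')}\ge\frac2\pi\cdot\frac{1-h^2/3}{1-2\gamma'/3}\ge\frac2\pi+\frac38\gamma'.$$

The last inequality holds because $(\frac23-\frac{3\pi}{16})\gamma'+\frac\pi8\gamma'^2\ge0.058h+0.226h^2\ge h^2/3$. At $h=0.53$ the bound exceeds $0.787>1/\lambda_2$. Monotonicity from (a) gives (A.8) for larger $h$. ∎

### A.3 The multiplier of a solution

Call $s\in[0,1]^n$ a *threshold vector for $y$ at level $\tau$* if $s_i=1$ when $y_i>\tau$ and $s_i=0$ when $y_i<\tau$. The maximizers of $\langle\cdot,y\rangle$ over $\mathcal S_k=\{s\in[0,1]^n:e^\top s=k\}$ are exactly the threshold vectors in $\mathcal S_k$.

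Let $v$ minimize $F_q^t(PGv)$ over $K$, with sample size $n$, and put $y=PGv$. The optimality condition gives a multiplier

$$u=P\big(\hat\theta s^1+(1-\hat\theta)s^2\big),\qquad\hat\theta\in[0,1],$$

such that $v$ minimizes $\langle u,G\,\cdot\rangle$ over $K$. Here $s^1$ and $s^2$ are threshold vectors for $y$ at levels $t$ and $-t$. Only active branches have positive weight, and $\hat\theta=1$ if $q=1$. We treat SAA as the case $q=1$, $t=0$. We have

$$n\big(F_q^t(y)-t\big)=\langle u,y\rangle-t\big(\hat\theta e^\top s^1+(1-\hat\theta)e^\top(e-s^2)\big), \tag{A.9}$$

so $u\ne0$ for an informative radius. Also $\langle u,Gv\rangle=\langle u^\uparrow,(Gv)^\uparrow\rangle\ge0$. Define

$$c(u)=\frac{\langle u^\uparrow,z^\uparrow\rangle}{\sqrt n\,\|u\|}.$$

On $\Omega_n$ we have $0\le c(u)\le1+\delta_n$. By (A.2) and (A.3), for every $r\in[1,r_K]$,

$$\max\big\{0,\ \sqrt n\,c(u)\|v\|-w^+(\|v\|)\big\}\le\frac{\langle u,Gv\rangle}{\|u\|}\le\sqrt n\,c(u)\,r-w^-(r). \tag{A.10}$$

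**Lemma 2.** *Take any sequence of instances with $n\to\infty$, outcomes in $\Omega_n$, and informative radii. Let $(v,u)$ be as above, and suppose that $w(\|v\|)/(\|v\|\sqrt n)\to\omega$ and $c(u)\to c$. Then $\omega\le1$ and*

$$c\le\sqrt{\lambda_q}\,\Gamma\big(\omega/\sqrt{\lambda_q}\big).$$

*For SAA, $c=\Gamma(\omega)$.*

*Proof.* Put $r=\|v\|$ and $W_\pm=w^\pm(r)/r$. Since $d(r)\le r$, we have $W_\pm/\sqrt n\to\omega$. Then (A.10) gives $\omega\le c\le1$.

*Case $\omega=0$.* Applying (A.2) to the centered vectors $y$ and $z$ gives $\|y^\uparrow-rz^\uparrow\|^2\le(\|y\|+r\|z\|)\,w^+(r)$. With (A.1), this implies

$$\|Q_{y/r}-Q\|\to0. \tag{A.11}$$

So the empirical distribution function of $y/r$ converges uniformly to $\Phi$, and only $o(n)$ coordinates of $y$ equal $\pm t$. Hence $Q_u$ is constant on each of at most $q+1$ disjoint intervals $I_j$ of total length $1-o(1)$. By Cauchy–Schwarz and the integrability of $Q^2$,

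$$c(u)^2\le\sum_j\frac1{|I_j|}\Big(\int_{I_j}Q\Big)^2+o(1).$$

Each summand is continuous in the endpoints of $I_j$, with value zero on degenerate intervals. Along a subsequence the intervals converge to a partition, for which the sum is at most $1-D_{q+1}=\lambda_q\Gamma(0)^2$. For SAA, $Q_u\to1_{(1/2,1)}-\frac12$ in $L^2$, so $c=\sqrt{2/\pi}$.

*Case $\omega>0$.* Put $k_j=e^\top s^j$ and $U=P(\hat\theta\mathcal S_{k_1}+(1-\hat\theta)\mathcal S_{k_2})$. For SAA use $U=P[0,1]^n$ instead. In either case $U$ is compact, convex and permutation invariant, and $u$ maximizes $\langle\cdot,Gv\rangle$ over $U$. The permutations of $u$ average to zero and span $e^\perp$, so $U$ is a neighborhood of zero in $e^\perp$.

Let $\psi$ be the projection of $z^\uparrow$ onto $\tau U$. By continuity, we can choose $\tau>0$ with $\|\psi\|=\min\{W_+,\|z\|\}$. We claim that

$$r\langle u^\uparrow,z^\uparrow-\psi\rangle\le\langle u,Gv\rangle.$$

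If $\|\psi\|=\|z\|$, then $\psi=z^\uparrow$ and the claim is clear. Otherwise put $a=\psi/\tau\in U$. The projection inequality and (A.2) give

$$r\langle u^\uparrow,z^\uparrow-\psi\rangle\le r\langle a,z^\uparrow-\psi\rangle\le r\langle a^\uparrow,z^\uparrow\rangle-\|a\|w^+(r)\le\langle a^\uparrow,(Gv)^\uparrow\rangle\le\langle u,Gv\rangle.$$

The claim and (A.10) yield $\langle u^\uparrow,\psi\rangle\ge W_-\|u\|$. Since $\|\psi\|\le W_+$, the angle between $u^\uparrow$ and $\psi$ tends to zero, and

$$\|\psi\|^2/n\to\omega^2,\qquad\langle\psi,z^\uparrow\rangle/n\to c\,\omega. \tag{A.12}$$

For the first choice of $U$, the vector $\psi$ maximizes $\langle\cdot,z^\uparrow-\psi\rangle$ over $\tau U$. Up to a constant, it is therefore a positive combination of at most $q$ threshold vectors for $z^\uparrow-\psi$. So the points $(z_i^\uparrow-\psi_i,\psi_i)$ lie on an increasing staircase with at most $q$ vertical segments. Parametrize this staircase by the sum of its two coordinates. This gives $\psi_i=f(z_i^\uparrow)$, with $f$ as in Lemma 1(b).

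Since $f$ is $1$-Lipschitz, (A.1) and (A.12) give $\operatorname{Var}f(Z)\to\omega^2$ and $\operatorname{Cov}(f(Z),Z)\to c\omega$. Thus $\lambda_qV(c\omega/\lambda_q)\le\omega^2$, which is the asserted inequality.

For SAA put $h=\tau/2$, and let $\mathcal B=\{f-\int f:|f|\le h\}\subset L^2(0,1)$. This closed convex set is preserved by averaging over the intervals $((i-1)/n,i/n]$. So $\psi$, viewed as a step function, is the projection of $Q_z$ onto $\mathcal B$. The projection of $Q$ onto $\mathcal B$ is its truncation to $[-h,h]$, because the residual of that truncation has mean zero. Projections are $1$-Lipschitz, so (A.1) and (A.12) give $V(c\omega)=\omega^2$. ∎

### A.4 Completion of the proof

We may assume that $N$ is large. Put $N'=\lceil\lambda N\rceil$.

Suppose first that $w(r)>3r\sqrt N$ for some $r$. Let $r_0$ be the least solution of $w(r)=3r\sqrt N$, and apply Proposition 5 to $K\cap\{\|v\|\le r_0\}$. Then (A.3) at $r_0$ gives $\min_K\langle u,Gv\rangle<0$ for every centered $u\ne0$. On this event no radius is informative, and there is nothing to prove.

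Otherwise Proposition 5 applies to both samples. We show that (3) holds throughout $\Omega_N\cap\Omega_{N'}$, for some $C$ depending only on $\lambda$. If not, there is a sequence of instances and outcomes, indexed by $j$, in which $\hat r=1+\mathcal E(\hat x)$ and $\tilde r=1+\mathcal E(\tilde x_\lambda)$ satisfy

$$\tilde r-\hat r>j\sqrt{\frac{\log N}{N}}\sqrt{\tilde r^2-1}.$$

The left side is at most $\min\{\sqrt{\tilde r^2-1},\,\tilde r^2-1\}$. Hence $N\to\infty$, and $\tilde r^2-1\ge1/N$ eventually. Therefore $\Delta_N$ and $\Delta_{N'}$, evaluated at $\hat r$ or $\tilde r$, are all $o(\sqrt N(\tilde r-\hat r))$.

By (A.10) for the first sample,

$$w(\tilde r)/\tilde r\le(1+o(1))\sqrt N. \tag{A.13}$$

If the second SAA problem had value zero, its centered return vector would vanish. Then (A.2) for that sample, with $u=z$, would give $w(\tilde r)/\tilde r\ge(1-o(1))\sqrt{N'}$. This contradicts (A.13), since $\lambda>1$. So Lemma 2 applies to both problems.

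Pass to a subsequence along which both correlations converge and

$$\frac{w(\hat r)}{\hat r\sqrt N}\to\hat\omega,\qquad\frac{w(\tilde r)}{\tilde r\sqrt{N'}}\to\tilde\omega,\qquad\frac{w(\tilde r)-w(\hat r)}{\sqrt N(\tilde r-\hat r)}\to\chi.$$

Use (A.10) for the first sample at $r=\tilde r$, and for the second at $r=\hat r$. With Lemma 2, this gives

$$\sqrt\lambda\,\Gamma(\tilde\omega)\le\chi\le\sqrt{\lambda_q}\,\Gamma\big(\hat\omega/\sqrt{\lambda_q}\big). \tag{A.14}$$

By (A.13), $\tilde\omega<1$, so $\chi>\sqrt\lambda\,\tilde\omega$ by Lemma 1(a). The identity

$$\frac{w(\tilde r)}{\tilde r}=\frac{\hat r}{\tilde r}\cdot\frac{w(\hat r)}{\hat r}+\Big(1-\frac{\hat r}{\tilde r}\Big)\frac{w(\tilde r)-w(\hat r)}{\tilde r-\hat r}$$

shows that $\sqrt\lambda\,\tilde\omega$ lies between $\hat\omega$ and $\chi$. Hence $\hat\omega\le\sqrt\lambda\,\tilde\omega$. Since $\Gamma$ is nondecreasing, (A.14) now gives

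$$\sqrt\lambda\,\Gamma\big(\hat\omega/\sqrt\lambda\big)\le\sqrt{\lambda_q}\,\Gamma\big(\hat\omega/\sqrt{\lambda_q}\big).$$

This contradicts Lemma 1(a), because $\lambda>\lambda_q$. ∎

## Appendix B. Proofs of Theorems 3 and 4

### B.1 The balance between the branches

Let $m=o(N)$. Since $w(r)\le r\sqrt m$, Proposition 5 applies to both samples, and we work on its events. The derivation of (A.11) applies to every sequence $v\in K$. Hence

$$F_q^t(PGv)-t=\mathbb E(\|v\|Z-t)_++o(\|v\|)$$

uniformly in $v\in K$ and $t\ge0$.

Suppose $t\to t_0<\infty$. For $r\ge1$, the derivative of $\mathbb E(rZ-t)_+$ in $r$ is $\varphi(t/r)\ge\varphi(t)$. So the radius is eventually informative, and every solution has norm $\hat r\to1$. Taking $t=0$ shows that the radius (4) satisfies $\epsilon/\sigma_*\to t_*$.

If $t_0=0$, then (A.11) gives $c(u)\to\sqrt{2/\pi}$. If $t_0>0$, put $p=\bar\Phi(t_0)$ and

$$\nu(\theta)^2=\operatorname{Var}\big(\theta1_{Z>t_0}-(1-\theta)1_{Z<-t_0}\big)=\frac p2\big(1+(1-2p)(2\theta-1)^2\big).$$

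The variable inside has covariance $\varphi(t_0)$ with $Z$. Thus (A.11) gives

$$\|u\|/\sqrt N=\nu(\hat\theta)+o(1),\qquad c(u)=\varphi(t_0)/\nu(\hat\theta)+o(1). \tag{B.1}$$

It remains to locate $\hat\theta$ when $q=2$. Put

$$S_\pm=\sum_i(\pm\hat rz_i-t)_+,\qquad B=S_+-S_-=\sum_i\operatorname{soft}_t(\hat rz_i).$$

For $\theta\in[0,1]$, let $a_\theta=P(\theta1_{\hat rz>t}-(1-\theta)1_{\hat rz<-t})$. To bound $F_2^t(y)$ from below, average its branches with weights $\theta$ and $1-\theta$. Then test the positive parts against these two indicators, rearranged in the order of $y$. This gives the first inequality below by (A.2). The second follows from (A.9) and (A.10):

$$\theta S_++(1-\theta)S_--\|a_\theta\|w^+(\hat r)\le N\big(F_2^t(y)-t\big)\le\hat\theta S_++(1-\hat\theta)S_--\|u\|w^-(\hat r).$$

Also $\|a_\theta\|/\sqrt N\to\nu(\theta)$ uniformly in $\theta$. So whenever $\Delta_N(\hat r)=o(w(\hat r))$,

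$$(\theta-\hat\theta)\frac{B}{\sqrt N\,w(\hat r)}\le\nu(\theta)-\nu(\hat\theta)+o(1)\quad\text{uniformly in }\theta\in[0,1]. \tag{B.2}$$

### B.2 Proof of Theorem 3

The function $\operatorname{soft}_t$ is odd and $1$-Lipschitz, so $|B|\le\hat rN\|Q_z-Q\|_{L^1}$. Writing the $L^1$ distance through distribution functions, and allowing for centering, gives

$$\mathbb E\|Q_z-Q\|_{L^1}\le N^{-1/2}\Big(1+\int_{\mathbb R}\sqrt{\Phi\bar\Phi}\Big).$$

We may therefore restrict to the event $|B|\le\sqrt{M_NN}$, whose probability tends to one.

There is nothing to prove unless $\hat r-1>M_N/\sqrt N$ and $\hat r>\tilde r$. In that case $\Delta_N(\hat r)$ and $\Delta_{N'}(\hat r)$ are $o(\sqrt N(\hat r-1))$. By (A.10) at $r=1$,

$$w(\hat r)\ge(c(u)-o(1))\sqrt N(\hat r-1),$$

and $c(u)$ is bounded away from zero by (B.1). Hence $\Delta_N(\hat r)=o(w(\hat r))$ and $B=o(\sqrt Nw(\hat r))$.

Now (B.2) at $\theta=1/2$ gives $\hat\theta\to1/2$. So $c(u)^2\to2\varphi(t_*)^2/\bar\Phi(t_*)=2\lambda_2/\pi$, whereas the SAA multiplier $\tilde u$ has $c(\tilde u)^2\to2/\pi$. Adding (A.10) for the first sample at $\tilde r$ and for the second at $\hat r$ gives

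$$\big(\sqrt N\,c(u)-\sqrt{N'}\,c(\tilde u)\big)(\hat r-\tilde r)\le o\big(\sqrt N(\hat r-1)\big).$$

Since $\lambda<\lambda_2$, we obtain $\hat r-\tilde r=o(\hat r-1)$. ∎

### B.3 Proof of Theorem 4

Here $K=\sqrt m\,\mathcal X$ and $v_0=e/\sqrt m$. Write $b=\sqrt{r^2-1}$. We first show that

$$w(r)=(1+o(1))\,b\sqrt m\qquad\text{as }b\to0,\ m\to\infty.$$

The upper bound was noted in A.1. For the lower bound, truncate the coordinates of $g$ to $[-T,T]$, call the result $g'$, and take $\beta=bPg'/\max\{\|g'\|,\sqrt m\}$. Then $\|\beta\|\le b$, and $v_0+\beta\in K$ once $b\le1/(2T)$. Moreover $\langle g,\beta\rangle/(b\sqrt m)\to\Pr(|Z|\le T)$ in probability. Since $w_g\ge0$, the claim follows from Fatou's lemma on letting $T\to\infty$.

Put $c=c(u)$, which is bounded away from zero, and define $s$ by $\sqrt{\hat r^2-1}=s\sqrt{m/N}/c$. Apply (A.10) at $b=\sqrt{m/N}/c$, subtract $c\sqrt N$, and divide by $m/(c\sqrt N)$. Since $\hat r\to1$ and $\log N=o(m)$, we get

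$$(1+o(1))\frac{s^2}2-(1+o(1))s\le-\frac12+o(1).$$

So $s\to1$, and

$$\mathcal E(\hat x)=(1+o(1))\frac m{2Nc^2},\qquad w(\hat r)=(1+o(1))\frac m{c\sqrt N},\qquad\Delta_N(\hat r)=o(w(\hat r)). \tag{B.3}$$

Part (a) follows from $c^2\to2/\pi$. Part (b) follows from (B.1) with $\hat\theta=1$. Its strict inequality holds by uniqueness of the optimal two-level quantizer in (F4).

For (c), insert (B.1) and (B.3) into (B.2). Consider a subsequence along which $\hat\theta\to\theta_0$ and $B/m\to B_\infty\in[-\infty,\infty]$. If $B_\infty$ is finite, then $\theta_0$ maximizes

$$\theta\,\varphi(t)B_\infty/\nu(\theta_0)-\nu(\theta)$$

over $\theta\in[0,1]$. If $B_\infty=+\infty$ or $-\infty$, then $\theta_0=1$ or $0$, respectively. Since $\nu\nu'=p(1-2p)(2\theta-1)$, in all cases

$$(2\hat\theta-1)^2=\min\Big\{1,\Big(\frac{\varphi(t)\,B}{p(1-2p)\,m}\Big)^2\Big\}+o(1). \tag{B.4}$$

By (A.1) and symmetry, the derivative of $\sum_i\operatorname{soft}_t(rz_i)$ in $r$ is $o(N)$, uniformly on $[1,\hat r]$. As $\hat r-1=O(m/N)$, it follows that $B=\sum_i\operatorname{soft}_t(z_i)+o(m)$.

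Finally, $z=P\zeta$ with $\zeta$ standard Gaussian, and the average of the $\zeta_i$ is $O_P(N^{-1/2})$. Since $\operatorname{soft}_t'(x)=1_{|x|>t}$, the Glivenko–Cantelli theorem gives

$$\sum_i\operatorname{soft}_t(z_i)=\sum_i\big(\operatorname{soft}_t(\zeta_i)-2p\zeta_i\big)+o_P(\sqrt N).$$

By the central limit theorem, the right side of (B.4) converges in distribution to $\min\{1,k_t^2Z^2/\kappa^2\}$. Together with (B.1) and (B.3), this proves (c). ∎
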